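# A SHARP TRADEOFF BETWEEN ACCURACY AND WRONG DECISIONS IN RANDOMIZED DIRECT SEARCH FOR STRONGLY CONVEX PROBLEMS WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sample sizes in stochastic direct search are usually chosen to make wrong decisions rare. We determine what this policy costs. The method studied is generating set search with quadratic sufficient decrease, step expansion and randomly perturbed step lengths, and it remembers only the outcomes of its comparisons. The dimension is fixed, the noise is Gaussian, and the objective is strongly convex with bounded derivatives of orders two to $\beta\ge3$. Allow $n$ replications and $M\ge1$ wrong decisions in expectation. With independent noise and sample sizes set before each iteration, the best worst-case error in locating the minimizer has order $(nM)^{-1/4}+n^{-(\beta-1)/(2\beta)}$. Sequential sampling replaces $M$ by $M^2$. Thus summable error probabilities limit the method to $n^{-1/4}$, while polynomially many wrong decisions are necessary and sufficient for the minimax rate of zeroth-order optimization. We also obtain the sharp orders in a Gaussian model of common random numbers.

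## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^p}\ \{F(x):=E[f(x,\xi)]\},\tag{1}$$

where $f(x,\xi)$ is the output of a simulation with input $x$ and random element $\xi$. A direct search method compares estimates of $F$ at the current point and at a few trial points, and then decides whether to move. Its main design question is how much simulation each decision deserves.

Kim and Zhang (2010) addressed this question for the generating set search (GSS) of Kolda, Lewis, and Torczon (2003). They compared each sampled decision with the decision of a counterpart that knows $F$, and obtained consistency when the probabilities of disagreement are summable. They left open how to choose among sample size rules.

Later work asks for estimates that are accurate relative to the step length with a sufficiently large probability (Audet et al. 2021; Dzahini 2022), or that satisfy a tail bound (Rinaldi, Vicente, and Zeffiro 2024; Ding, Tran, and Vicente 2026). Achddou, Cappé, and Garivier (2024) and Ding, Rinaldi, and Vicente (2025) use sequential tests, which stop early on easy comparisons. In all of these analyses a wrong decision is a loss to be controlled.

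For smooth strongly convex problems with independent noise, we know of no guarantee for GSS better than a distance of order $n^{-1/4}$ from the minimizer after $n$ replications. The same order appears for evolution strategies (Astete-Morales, Liu, and Teytaud 2014), and it is a lower bound for a family of strategies without large mutations (Astete-Morales, Cauwet, and Teytaud 2015). Methods that estimate gradients reach the minimax order $n^{-(\beta-1)/(2\beta)}$ under smoothness $\beta$ (Polyak and Tsybakov 1990; Akhavan, Pontil, and Tsybakov 2020). Comparisons as such are not the obstacle, since Cauwet and Teytaud (2016) obtain fast rates on quadratics from specially designed comparisons. Wang and Lu (2026) argue that noisy evolution strategies should favor more iterations over more accurate rankings.

In this paper we treat the expected number $M$ of wrong decisions as a second budget. We consider GSS with quadratic sufficient decrease and expanding, randomly perturbed steps, on smooth strongly convex problems with Gaussian noise. The directions, step updates, sampling rules and final estimate may depend in any way on the outcomes of past comparisons, but past function values are not retained. For this class we find the best attainable error, up to constant factors, for all $n\ge1$ and $M\ge1$. With independent noise, the result has three consequences.

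- If the error probabilities have a bounded sum, no sampling rule and no processing of the trajectory improves on $n^{-1/4}$.
- Coordinate search, followed by a fit to its comparison outcomes, attains the minimax order $n^{-(\beta-1)/(2\beta)}$. With sample sizes set in advance of each iteration, this takes order $n^{1-2/\beta}$ wrong decisions.
- Sequential sampling lowers that number to its square root, and no further.

Section 2 describes the search and Section 3 describes the sampling. Section 4 states the main theorem and proves the lower bounds. Section 5 constructs procedures that attain them.

## 2 DIRECT SEARCH AND ITS DECISIONS

The *cosine measure* of a finite set $\mathscr D$ of unit vectors is $\kappa(\mathscr D)=\min_{\|v\|=1}\max_{d\in\mathscr D}v^Td$. Fix a family $\mathscr G$ of such sets, with bounded cardinalities and with cosine measures at least $\kappa_{\min}>0$. We assume that $\mathscr G$ contains the coordinate set $\{\pm e_1,\dots,\pm e_p\}$. Figure 1 gives the method.

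> **I. Initialization.** Fix $\rho_0>0$ and $1<\phi_{\min}\le2\le\phi_{\max}$. Set $x_0=0$ and $\delta_0=1$.
>
> **II. Algorithm.** For $k=0,1,2,\dots$
>
> - **Step 1.** Terminate, or choose $\mathscr D_k\in\mathscr G$. Then draw $U_k$ uniformly from $[1,3/2]$, independently of the past, and set $\Delta_k=U_k\delta_k$.
> - **Step 2.** For each $d\in\mathscr D_k$, obtain a *verdict* $b_k(d)\in\{0,1\}$. The value $1$ ("pass") asserts that the *margin*
> $$m_k(d)=F(x_k+\Delta_kd)-F(x_k)+\rho_0\Delta_k^2$$
> is negative.
> - **Step 3.** Choose $\phi_k\in[\phi_{\min},\phi_{\max}]$.
>   - (i) (Success) If some direction passes, choose a passing $d_k$. Set $x_{k+1}=x_k+\Delta_kd_k$ and $\delta_{k+1}=\phi_k\delta_k$.
>   - (ii) (Failure) Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/\phi_k$.

Figure 1: GSS with randomly perturbed step lengths.

When $\phi_k\equiv2$, the ratio $\Delta_{k+1}/\Delta_k$ lies in $[4/3,3]$ after a success and in $[1/3,3/4]$ after a failure. The perturbation is then an admissible choice of the usual GSS expansion and contraction factors.

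Iteration $k$ makes a *wrong decision* if it moves along a direction with $m_k(d_k)\ge0$, or if it stays although some margin is negative. Otherwise it is *correct*. Apart from ties, a wrong decision is the event $E_k$ of Kim and Zhang (2010). As in their work, the difficulty of an iteration is measured by

$$\tau_k=\min_{d\in\mathscr D_k}|m_k(d)|.$$

## 3 THE GSS METHOD WITH SAMPLED DECISIONS

One *replication* at iteration $k$ produces the vector

$$Y(d)=f(x_k+\Delta_kd,\xi)-f(x_k,\xi)+\rho_0\Delta_k^2,\qquad d\in\mathscr D_k.$$

The method takes $N_k\ge1$ new independent replications. It passes $d$ exactly when their mean $\bar Y(d)$ is negative.

The *record* $\mathscr R_k$ consists of the pairs $(U_j,b_j)$ for $j<k$ and any auxiliary random numbers drawn so far. A *procedure* bases every choice in Figure 1 on the record available when the choice is made. On termination it returns an arbitrary function $\hat x$ of the record, which need not be an iterate. We distinguish two classes.

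- In a **sequential procedure**, $N_k$ is any stopping time for the replications of iteration $k$. The stopping rule may depend on $\mathscr R_k$ and $U_k$.
- In a **batch procedure**, $N_k$ is determined by $\mathscr R_k$ and $U_k$. Given $\mathscr R_k$, its values for different $U_k$ differ by a factor of at most $8$.

Every batch procedure is sequential. The batch class includes the rules proportional to $k^\alpha$, $k^\alpha/\Delta_k^2$ and $\ln k/\Delta_k^2$ tested by Kim and Zhang (2010), as well as the common rule proportional to $\Delta_k^{-4}$.

## 4 THE ANALYSIS OF THE TRADEOFF

Fix $0<\mu<L$, an integer $\beta\ge3$ and a number $H\in[0,1)$. We make two assumptions.

**A1.** $F$ is $\beta$ times continuously differentiable, $\mu I\preceq\nabla^2F\preceq LI$, all partial derivatives of orders $3,\dots,\beta$ are bounded by $L$, and the minimizer satisfies $\|x^*\|\le1$.

**A2.** A replication has the form $Y=m_k+\Delta_k^H\zeta$ with $\zeta\sim N(0,\Sigma_{\mathscr D_k})$. The matrices $\Sigma_{\mathscr D}$, $\mathscr D\in\mathscr G$, are known, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$.

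Independent Gaussian errors of constant variance at the different points give $H=0$. Positive $H$ models common random numbers. For example, A2 holds when $f(\cdot,\xi)-F$ is a fractional Brownian field of index $H$ and $\mathscr G$ is finite.

A procedure has *accuracy* $r$ if $P(\|\hat x-x^*\|>r)\le1/3$ for every $F$ satisfying A1. Consider the batch procedures that, for every such $F$, use at most $n$ replications and make at most $M$ wrong decisions in expectation. Let $r_1(n,M)$ be the infimum of their accuracies. Define $r_2(n,M)$ in the same way for sequential procedures.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p$ and the quantities fixed in Section 2, A1 and A2. The symbol $\asymp$ means equality up to such constants. We write $\gamma=2-H\in(1,2]$.

**Theorem 1.** *Assume A1 and A2. For all $n\ge1$, $M\ge1$ and $j\in\{1,2\}$,*

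$$r_j(n,M)\ \asymp\ \big(nM^{j(1-H)}\big)^{-1/(4-2H)}+n^{-(\beta-1)/(2\beta-2H)}.\tag{2}$$

The two terms are equal when $M^j$ equals

$$M_*=n^{(\beta-2)/(\beta-H)}.$$

Table 1 lists two cases. The limiting orders $n^{-1/3}$ and $n^{-2/5}$ are those of stochastic approximation with central differences (see L'Ecuyer and Yin 1998).

Table 1: The orders in Theorem 1 for $\beta=3$.

| Noise | Bounded $M$ | Batch, $M\le M_*$ | Sequential, $M^2\le M_*$ | Unlimited $M$ | $M_*$ |
|---|---|---|---|---|---|
| $H=0$ | $n^{-1/4}$ | $n^{-1/4}M^{-1/4}$ | $n^{-1/4}M^{-1/2}$ | $n^{-1/3}$ | $n^{1/3}$ |
| $H=1/2$ | $n^{-1/3}$ | $n^{-1/3}M^{-1/6}$ | $n^{-1/3}M^{-1/3}$ | $n^{-2/5}$ | $n^{2/5}$ |

The lower bound rests on two facts. A verdict carries limited information about $x^*$, however large the sample behind it. Also, correct decisions drive the step length down geometrically, so the method can collect many verdicts at one scale only by making mistakes. Assumptions A1 and A2 remain in force from here on.

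### 4.1 Margins and Iteration Counts

**Lemma 2.** *For every nonincreasing $g:[0,\infty)\to[0,\infty)$,*

$$E[g(\tau_k/\delta_k^2)\mid\mathscr R_k]\le C\int_0^\infty g(t)\,dt.$$

*Proof.* By convexity, $m_k(d)/\Delta_k$ increases with $\Delta_k$ at rate at least $\rho_0$. The event $|m_k(d)|\le t\delta_k^2$ implies $|m_k(d)/\Delta_k|\le t\delta_k$, so it confines $U_k$ to an interval of length $2t/\rho_0$. Hence $P(\tau_k\le t\delta_k^2\mid\mathscr R_k)\le Ct$. Integrate over the level sets of $g$. □

Suppose a batch iteration has $N_k\ge N$, where $N$ is determined by $\mathscr R_k$. Given $U_k$, some verdict is wrong with probability at most $C\exp(-cN\tau_k^2/\delta_k^{2H})$. A wrong decision requires a wrong verdict, so Lemma 2 gives

$$P(\text{decision }k\text{ is wrong}\mid\mathscr R_k)\le C N^{-1/2}\delta_k^{-\gamma}.\tag{3}$$

We next use a merit function of the kind found in Chen, Menickelly, and Scheinberg (2018) and Dzahini (2022). Put

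$$W_k=F(x_k)-F(x^*)+\eta\delta_k^2,\qquad \eta=\frac{\rho_0}{2\phi_{\max}^2},\qquad c_1=(1-\phi_{\min}^{-2})\eta.$$

The update rules give

$$W_{k+1}\le W_k-c_1\delta_k^2+m_k(d_k)\mathbf 1\{\text{success}\}.\tag{4}$$

The function $\sqrt{F-F(x^*)}$ is Lipschitz with constant $\sqrt{L/2}$. Therefore $W_{k+1}\le CW_k$ at every iteration.

The next lemma is a pathwise form of the linear convergence of direct search (Dodangeh and Vicente 2016) that allows arbitrary mistakes.

**Lemma 3.** *There are constants $B$ and $q\in(0,1)$ with the following property. In any finite run with $w$ wrong decisions, some iterations can be labeled fresh so that:*

*(i) at most $Bw$ iterations are not fresh;*

*(ii) each fresh iteration has $W_{k+1}\le qW_k$, and for every $t>0$ at most $B$ fresh iterations have $\delta_k\in[t,2t)$;*

*(iii) if $w=0$, every state of the run satisfies $\delta_k\le B$ and $W_k\le B\delta_k^2$.*

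*Proof.* At a correct failure, $\kappa_{\min}\|\nabla F(x_k)\|\le(L/2+\rho_0)\Delta_k$. Strong convexity then gives $W_k/\delta_k^2\le A_0$ for a constant $A_0$, which we take at least $L/2+\eta$. Put $A_1=\phi_{\max}^2A_0$, and call a state *balanced* if $W_k/\delta_k^2\le A_1$. The initial state is balanced.

By (4), a correct success divides $W_k/\delta_k^2$ by at least $\phi_{\min}^2$, and a correct failure ends in a balanced state. Correct iterations also never increase $W_k$. This proves (iii).

A correct iteration from an unbalanced state must be a success. Consider the nonnegative integer

$$\Big\lceil\log^+_{\phi_{\min}^2}\big(W_k/(A_1\delta_k^2)\big)\Big\rceil.$$

It starts at zero and rises only at wrong decisions, by at most $C$ each time. It falls at each correct iteration from an unbalanced state. There are thus at most $Cw$ such iterations.

A correct iteration from a balanced state has $W_{k+1}\le qW_k$, with $q=1-c_1/A_1$. Label it fresh if in addition $W_k=\min_{i\le k}W_i$. The integer

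$$\Big\lceil\log_{1/q}\big(W_k/\min_{i\le k}W_i\big)\Big\rceil$$

also starts at zero and rises only at wrong decisions, by at most $C$ each time. It falls at every correct iteration from a balanced state that is not fresh. This proves (i).

Finally, if $k<l$ are fresh, then $W_l\le W_{k+1}\le qW_k$. Fresh iterations satisfy $\eta\delta_k^2\le W_k\le A_1\delta_k^2$, and (ii) follows. □

### 4.2 The Information in One Iteration

Let $\bar\mu=(\mu+L)/2$ and $0<r\le1$. The functions

$$F_t(x)=\tfrac12\bar\mu\|x-tre_1\|^2,\qquad 0\le t\le1,$$

satisfy A1. Write $P_t$ and $E_t$ for probability and expectation under $F_t$.

Let $\operatorname{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $\operatorname{Hel}$ is a metric that does not increase when the data are processed. Its square is bounded by both the total variation distance and the Kullback–Leibler divergence.

Given $\mathscr R_k$ and $U_k$, take $\operatorname{Hel}^2$ between the laws of $b_k$ under $F_0$ and $F_1$. Let $I_k$ be its average over $U_k$. Set

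$$\lambda_k=r/\delta_k,\qquad \nu_k=r^{2\gamma}E_0[N_k\mid\mathscr R_k].$$

**Lemma 4.** *Every sequential procedure satisfies*

$$I_k\le C\nu_k\lambda_k^{2-2\gamma},\tag{5}$$

$$I_k\le C\lambda_k.\tag{6}$$

*Every batch procedure also satisfies*

$$I_k\le C\nu_k^{1/2}\lambda_k^{2-\gamma}.\tag{7}$$

*Proof.* Condition on $\mathscr R_k$ and $U_k$, drop the index $k$, and divide the replications by $\Delta^H$. Their means under $F_0$ and $F_1$ then differ in each coordinate by at most $u=\bar\mu r\Delta^{\gamma-1}$. By Wald's identity, the divergence between the laws of the stopped sample is at most $Cu^2E_0N$. Averaging over $U$ gives (5).

For (6), let $v=\tau/\Delta^H$, with $\tau$ computed under $F_0$. Suppose that $v\ge2u$. The true verdict vector $b^*$ is then the same under both functions, and all scaled margins have absolute value at least $v/2$.

Put $n_0=\lfloor v^{-3/2}u^{-1/2}\rfloor$. Define $b^\circ=b$ if $N\le n_0$, and $b^\circ=b^*$ otherwise. Since $N$ is a stopping time, $b^\circ$ is a function of the first $n_0$ replications, and it is the same function under $F_0$ and $F_1$. Its two laws therefore satisfy

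$$\operatorname{Hel}^2\le Cn_0u^2\le C(u/v)^{3/2}.$$

The event $b\ne b^\circ$ requires a partial sum to have the wrong sign after time $n_0$. Let $S_i$ be a Gaussian random walk with drift $a>0$ and unit variance. The maximal inequality for the martingale $\exp(-aS_i+ia^2/2)$ gives

$$P(S_i\le0\text{ for some }i>n_0)\le e^{-(n_0+1)a^2/2}.$$

Hence $P(b\ne b^\circ)\le C\exp(-c\sqrt{v/u})$ under either function. By the triangle inequality, the laws of $b$ satisfy

$$\operatorname{Hel}^2\le C\min\{1,(u/v)^{3/2}\}.$$

This bound is trivial when $v<2u$. Since $u/v\le C\lambda/(\tau/\delta^2)$, Lemma 2 gives (6).

For (7), $N$ is fixed by the conditioning. The score $Z$ of the sample with respect to $t$ is centered normal with variance $\sigma_Z^2\le CNu^2$. The Fisher information of $b$ is

$$J(t)=E_t\big[(E_t[Z\mid b])^2\big]\le\sigma_Z^2.$$

Let $\mathcal E$ be the event that some verdict is wrong under $F_t$, and put $\pi=P_t(\mathcal E)$. The complement of $\mathcal E$ is a single value of $b$. If $\pi\le1/2$, then

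$$J(t)\le E_t[Z^2\mathbf 1_{\mathcal E}]+\frac{(E_t[Z\mathbf 1_{\mathcal E}])^2}{1-\pi}\le4\sigma_Z^2\sqrt\pi.$$

The final bound also holds if $\pi>1/2$. Thus

$$J(t)\le CNu^2\exp(-cN\tau(t)^2/\delta^{2H}),$$

where $\tau(t)$ is the smallest absolute margin under $F_t$.

For every $U$, the value of $N$ is within a factor $8$ of $\bar N=E_0[N_k\mid\mathscr R_k]$. By Lemma 2 applied to $F_t$, the average of $J(t)$ over $U$ is at most

$$C\bar N^{1/2}r^2\delta^{\gamma-2}=C\nu^{1/2}\lambda^{2-\gamma}.$$

Since $\operatorname{Hel}^2\le\frac18\int_0^1J(t)\,dt$, we obtain (7). □

Define $\alpha=1/\gamma$ for batch procedures and $\alpha=1/(2\gamma-1)$ for sequential procedures. Then $1/3\le\alpha<1$ and $1/\alpha-1=j(1-H)$. In both cases,

$$I_k\le C\nu_k^\alpha.\tag{8}$$

For a batch procedure, use (7) when $\lambda_k\le\nu_k^{1/(2\gamma)}$ and (5) otherwise. For a sequential procedure, use (6) when $\lambda_k\le\nu_k^{\alpha}$ and (5) otherwise.

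### 4.3 The Lower Bound

**Proposition 5.** *The quantity $r_j(n,M)$ is at least a constant multiple of each term in (2).*

*Proof.* All sums below run over the iterations performed. Fix $\varepsilon\in(0,1)$ and choose $r$ so that

$$nr^{2\gamma}=\varepsilon^3M^{1-1/\alpha}.\tag{9}$$

Then $r\le1$ and $E_0\sum_k\nu_k\le nr^{2\gamma}$. Split the iterations of each run into three groups.

- Iterations with $\lambda_k>\varepsilon$ contribute at most $C\varepsilon^{-2}\sum_k\nu_k$ to $\sum_kI_k$, by (5).
- Fresh iterations with $\lambda_k\le\varepsilon$ contribute at most $C\varepsilon$, by (6) and Lemma 3(ii).
- There are at most $Bw$ other iterations, where $w$ is the number of wrong decisions. By (8) and Hölder's inequality, they contribute at most $Cw^{1-\alpha}(\sum_k\nu_k)^\alpha$.

Taking expectations and using Hölder's inequality again,

$$E_0\sum_kI_k\le C\big[\varepsilon^{-2}nr^{2\gamma}+\varepsilon+M^{1-\alpha}(nr^{2\gamma})^\alpha\big]\le C\varepsilon.\tag{10}$$

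We now pass to the whole record. Chain inequalities for the Hellinger distance are known (Jayram 2009), but a direct argument suffices. Write the likelihood ratio of the final record as $\Lambda=\prod_k(1+X_k)^2$, where $(1+X_k)^2$ is the conditional likelihood ratio of $b_k$. Then

$$E_0[X_k\mid\mathscr R_k]=-I_k,\qquad E_0[X_k^2\mid\mathscr R_k]\le2I_k.$$

By (10) and the orthogonality of martingale differences,

$$E_0\sum_kX_k^2\le C\varepsilon,\qquad E_0\Big|\sum_kX_k\Big|\le C\sqrt\varepsilon.$$

We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For a small constant $\varepsilon$, Markov's inequality therefore gives $P_0(\Lambda\ge0.9)\ge0.9$. The two laws of the record are then within $0.19$ in total variation. The two minimizers are at distance $r$, so accuracy below $r/2$ would require total variation at least $1/3$. By (9), this gives the first term of (2).

The second term follows from a standard perturbation argument, as in Polyak and Tsybakov (1990). Take a smooth compactly supported $\psi$ with $\nabla\psi(0)=e_1$. Put

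$$a=n^{-1/(2\beta-2H)},\qquad g(x)=\varepsilon a^\beta\psi(x/a).$$

For a small constant $\varepsilon$, the function $F_0+g$ satisfies A1, and its minimizer has norm at least $\varepsilon a^{\beta-1}/L$. Moreover,

$$|g(x+\Delta d)-g(x)|\le C\varepsilon\min\{a^\beta,a^{\beta-1}\Delta\}\le C\varepsilon a^{\beta-H}\Delta^H.$$

Each replication thus adds at most $C\varepsilon^2/n$ to the divergence between the experiments under $F_0$ and $F_0+g$. The total divergence is at most $C\varepsilon^2$. For small $\varepsilon$, Pinsker's inequality makes the total variation less than $1/3$, and we conclude as before. □

Summable error probabilities correspond to bounded $M$. Keeping each error probability below a small constant is almost as restrictive.

**Corollary 6.** *There is a constant $\pi_0>0$ with the following property. Suppose that, for every $F$ satisfying A1, a sequential procedure uses at most $n\ge3$ replications in expectation and satisfies $P(\text{decision }k\text{ is wrong}\mid\mathscr R_k)\le\pi_0$ for all $k$. Then its accuracy is no better than $c\,(n\ln^{2-2H}n)^{-1/(4-2H)}$.*

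*Proof.* Except with probability $e^{-ck}$, the first $k$ iterations contain $w\le2\pi_0k$ wrong decisions. If the run lasts that long and $\pi_0$ is small, Lemma 3 then gives

$$W_k\le q^{k-Bw}C^wW_0\le Ce^{-ck}.$$

So the expected number of iterations with $\delta_k\ge r$ is at most $C\ln(2/r)$.

Choose $r$ by (9), with $M=\ln n$ and the sequential value of $\alpha$. Apply (8) and Hölder's inequality to the iterations with $\delta_k\ge r$, and (5) to the others. This gives $E_0\sum_kI_k\le C\varepsilon\ln(e/\varepsilon)$. The testing argument of Proposition 5 now applies. □

By (3), the error condition in the corollary holds for every batch rule with $N_k\ge A\Delta_k^{-(4-2H)}$, provided the constant $A$ is large enough.

## 5 PROCEDURES THAT ATTAIN THE BOUNDS

We use the coordinate directions and $\phi_k\equiv2$, and move along the first passing direction. Fix a target step $s\in\{1,1/2,1/4,\dots\}$. The first phase approaches the minimizer while avoiding mistakes. The second phase lets the noise keep the search moving at scale $s$. The estimate is computed from the verdicts of the second phase.

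### 5.1 The Two Phases

**Lemma 7.** *There is a batch procedure that uses at most $Cs^{-2\gamma}$ replications and makes at most $0.1$ wrong decisions in expectation. With probability at least $0.9$, it stops at a point $\bar x$ with $\delta=s$ and $W\le Bs^2$.*

*Proof.* While $\delta_k>s$, take $N_k=\lceil A\delta_k^{1-2\gamma}/s\rceil$. Stop when $\delta_k=s$. Abort and return $0$ if $\delta_k>B$, or if the next iteration would bring the number of iterations at one value of $\delta$ above $B$.

Summing over the dyadic values of $\delta$ bounds the cost by $CAs^{-2\gamma}$. By (3), the expected number of wrong decisions is at most

$$CB\sum_{i\ge1}(A2^i)^{-1/2},$$

which is below $0.1$ for a large constant $A$.

A run without wrong decisions can always be extended by one more correct iteration. By Lemma 3, it therefore does not abort, and it stops with $W\le Bs^2$. □

In the second phase we perform $K$ iterations, renumbered from zero. An ordinary iteration uses

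$$N=\lceil s^{-2\gamma}\rceil$$

replications. Whenever $\delta_k=s$, an independent coin declares the iteration a *probe* with probability $\iota$. A probe may use any almost surely finite stopping rule. The constant $\iota\in(0,1/2]$ is chosen in the next proof.

For the accuracy statements, we condition on a first phase that ends as in Lemma 7. Put $z_k=(x_k-\bar x)/s$ and $z^*=(x^*-\bar x)/s$. Strong convexity gives $\|z^*\|\le C$.

**Lemma 8.** *Fix a constant $R\ge1$. Let $S\subset[-R,R]^p\times[1,3/2]$ be a Borel set of volume $|S|>0$. Except with probability $C/(K|S|)$, at least $cK|S|$ probes satisfy $(z_k,U_k)\in S$.*

*Proof.* Write $h=\delta/s$ and $V=1+W/s^2$, and let primes denote values after one iteration. We show that the search often visits a bounded set of states, and that it can reach $S$ from each of them. The logarithmic potential below resembles the one used for a noiseless evolution strategy by Akimoto, Auger, and Glasmachers (2018).

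*Step 1: small steps tend to grow.* We claim that there are constants $a>0$ and $c_2\in(0,1/2]$ such that an ordinary iteration succeeds with probability at least $1/2+c_2$ whenever $h^2\le aV$.

Let $\zeta_\pm=\zeta(\pm e_1)$. Since this pair is nondegenerate, the function

$$g(t)=P(\zeta_+\ge-t,\ \zeta_-\ge t)$$

is everywhere less than $1/2$. It is continuous and tends to zero as $|t|\to\infty$, so $\sup g<1/2$.

The numbers $t_\pm=\sqrt N\,m(\pm e_1)/\Delta^H$ satisfy $t_++t_-\le Ch^\gamma$. Hence

$$P(\text{failure}\mid U)\le P(\zeta_+\ge-t_+,\ \zeta_-\ge-t_-)\le\sup g+Ch^\gamma.$$

This proves the claim when $h$ is at most a small constant $h_0$.

Suppose that $h>h_0$ and $h^2\le aV$. For small $a$,

$$F(x)-F(x^*)\ge\delta^2(1/a-1/h_0^2-\eta)\ge\delta^2/(2a),$$

so $\|\nabla F(x)\|\ge\delta\sqrt{\mu/a}$. After decreasing $a$, some coordinate direction has $m(d)\le-\Delta^2$. For this direction $\sqrt N\,m(d)/\Delta^H\le-h_0^\gamma$, so it passes with probability at least $1/2+c$. The claim follows.

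*Step 2: recurrence.* At every iteration,

$$|\sqrt{V'}-\sqrt V|\le Ch,\qquad \min\{V,V'\}\ge\max\{1,\eta h^2/4\}.$$

Consequently $|\ln(V'/V)|\le C\min\{1,h\}$.

A passing direction has $m(d)\le\max_{d'}|\bar Y(d')-m(d')|$. At an ordinary iteration, this maximum has mean at most $Cs^2h^H$. By (4),

$$E\ln(V'/V)\le\frac{Ch^H-c_1h^2}{V}\le\frac{C-c_1h^2/2}{V}.$$

Let $\Psi=A_2\ln V-\log_2h$, where $A_2=\max\{1,4/(c_1a)\}$. This function is bounded below and has bounded increments. Using Step 1 when $h^2\le aV$, and the choice of $A_2$ otherwise, an ordinary iteration satisfies

$$E[\Psi'-\Psi]\le-2c_2+C/V.$$

When $h^2\le a$, it also satisfies $E[\Psi'-\Psi]\le-2c_2+Ch$. The drift is therefore at most $-c_2$ outside a set

$$\mathcal K=\{V\le C_1,\ h\ge1/C_1\}.$$

Since the increments are bounded, we can choose $\iota$ so that the drift outside $\mathcal K$ is at most $-c_2/2$ when probes are included.

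Initially $\Psi\le C$. Sum the increments and apply the Azuma–Hoeffding inequality to their martingale part. Because $\Psi$ is bounded below, at least $cK$ of the first $K$ states lie in $\mathcal K$, except with probability $Ce^{-cK}$.

*Step 3: reaching $S$.* Within a bounded number of iterations from $\mathcal K$, the numbers $\sqrt N\,m(d)/\Delta^H$ stay bounded. By A2, every verdict vector then has probability at least $c$ at an ordinary iteration, whatever the value of $U$. We can thus prescribe any bounded sequence of ordinary successes, with their directions, and ordinary failures. On the event that this sequence occurs, the variables $U$ have a joint density bounded below.

First prescribe $|\log_2h|$ iterations that bring $h$ to $1$. Next, for each coordinate $i$, repeat the following cycle $l$ times: success along $e_i$, failure, success along $-e_i$, failure. Each cycle restores $h=1$.

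The cycles displace coordinate $i$ by a sum of $l$ independent copies of $U-U'$, where $U'$ is an independent copy of $U$. This sum has a continuous density that is positive on $(-l/2,l/2)$. Take $l$ to be a large constant. The next iteration is then a probe with $(z,U)\in S$ with probability at least $c|S|$. The whole trial takes at most a constant number $l_0$ of iterations.

Imagine the phase continued indefinitely, and start trials at successive visits to $\mathcal K$ that are more than $l_0$ iterations apart. By Step 2, the first $\lceil cK\rceil$ trials end within $K$ iterations, except with probability $Ce^{-cK}$. The number of them that reach $S$ dominates a binomial variable with success probability $c|S|$. Chebyshev's inequality completes the proof. □

Both estimates use an elementary fact about polynomials. Given a box and a bound on the degree, there is a finite grid of cells in the box such that every polynomial $P$ of at most that degree satisfies

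$$\|P\|\le C\max_{\text{cells}}\ \min_{\text{cell}}|P|,\tag{11}$$

where $\|P\|$ is the norm of its coefficients. Indeed, by equivalence of norms, $P$ varies by at most $\frac12\sup|P|$ on each cell of a sufficiently fine grid. It suffices to consider a cell on which $|P|$ attains its supremum.

### 5.2 Batch Sampling

Here probes also use $N$ replications, so the second phase has a constant sample size. We fit a probit model to the verdicts, in the spirit of the up-and-down experiments of Dixon and Mood (1948).

**Proposition 9.** *There are constants $K_0$ and $s_0$ such that the following holds for $K\ge K_0$ and $s\le s_0$. Some batch procedure has accuracy $Cs(K^{-1/2}+s^{\beta-2})$, uses at most $CKs^{-2\gamma}$ replications, and makes at most $K+1$ wrong decisions in expectation.*

*Proof.* The two budget bounds follow from the construction. Let

$$G(z)=[F(\bar x+sz)-F(\bar x)]/s^2.$$

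Let $P_\theta$ be the polynomial of degree at most $\beta-1$ with no constant term and with coefficient vector $\theta$. The Taylor polynomial of $G$ at zero is $P_{\theta^*}$, where $\|\theta^*\|\le C$. On bounded sets, $G-P_{\theta^*}$ and its gradient are $O(s^{\beta-2})$.

Retain the probes with $z_k\in[-1,1]^p$. With $\sigma_i^2=\operatorname{Var}\zeta(e_i)$, define the affine functions

$$t_{ki}(\theta)=-\frac{\sqrt N s^\gamma}{\sigma_iU_k^H}\big[P_\theta(z_k+U_ke_i)-P_\theta(z_k)+\rho_0U_k^2\big].$$

The fraction lies between two positive constants. Given the past and $U_k$, direction $e_i$ passes with probability $\Phi(t_{ki}(\theta^*))+O(s^{\beta-2})$, where $\Phi$ is the standard normal distribution function.

Let $\Theta$ be an antiderivative of $\Phi$, and consider the convex function

$$\mathcal L(\theta)=\sum_{k,i}\big[\Theta(t_{ki}(\theta))-b_k(e_i)t_{ki}(\theta)\big].$$

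Its gradient at $\theta^*$ is a sum of $K$ bounded martingale differences plus $O(Ks^{\beta-2})$. Put $\varepsilon=K^{-1/2}+s^{\beta-2}$. With probability at least $0.9$,

$$\|\nabla\mathcal L(\theta^*)\|\le CK\varepsilon.$$

Apply (11) to the box $[-1,1]^p\times[1,3/2]$. By Lemma 8, when $K_0$ is large, every cell contains at least $cK$ probes with probability at least $0.9$.

The linear map taking $v$ to the $p$ polynomials $P_v(z+ue_i)-P_v(z)$ in $(z,u)$ is injective. For each $v$, one of these polynomials therefore has absolute value at least $c\|v\|$ throughout some cell. Also, $\Phi'(t_{ki}(\theta))\ge c$ whenever $\|\theta-\theta^*\|\le1$. It follows that $\nabla^2\mathcal L\succeq cKI$ on that ball. When $\varepsilon$ is small, convexity implies that $\mathcal L$ has a unique minimizer $\hat\theta$, and $\|\hat\theta-\theta^*\|\le C\varepsilon$.

Choose a constant $R\ge\|z^*\|$, and let $\hat z$ minimize $\|\nabla P_{\hat\theta}\|$ over $[-R,R]^p$. If $\hat\theta$ is undefined, put $\hat z=0$. On the events above, $\|\nabla P_{\hat\theta}-\nabla G\|\le C\varepsilon$ throughout the cube. Since $\nabla G(z^*)=0$, we get $\|\nabla G(\hat z)\|\le C\varepsilon$. Strong convexity gives $\|\hat z-z^*\|\le C\varepsilon$.

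Return $\hat x=\bar x+s\hat z$. Including the first phase, the probability of failure is at most $0.3$. □

### 5.3 Sequential Sampling

Among $K$ probes, a few have a margin of order $s^2/K$. A sequential rule can spend its effort on these near ties, each of which locates a decision boundary to within $O(s/K)$. The estimation step is a boundary fit of the kind studied by Korostelev and Tsybakov (1993).

**Proposition 10.** *There is a constant $K_0$ such that the following holds for $K\ge K_0$. Some sequential procedure has accuracy $Cs(K^{-1}+s^{\beta-2})$, and in expectation uses at most $CK^2s^{-2\gamma}$ replications and makes at most $K+1$ wrong decisions.*

*Proof.* *Step 1: the stopping rule.* Let $J=\lfloor\log_2K\rfloor$. A probe inspects its sample at the sizes

$$n_l=\lceil K^2s^{-2\gamma}2^{-3l/2}\rceil,\qquad l=J,J-1,\dots,0.$$

It stops at inspection $l$ if $\min_d|\bar Y(d)|>2^ls^2/K$, or if $l=0$.

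At sample size $n_l$, each scaled error $(\bar Y(d)-m(d))/s^2$ is centered normal with standard deviation at most $\omega_l=C2^{3l/4}/K$. To continue past inspection $l$, either $\tau/s^2\le2^{l+1}/K$, or some scaled error has absolute value at least $\tau/(2s^2)$. By Lemma 2, this has probability at most $C2^l/K$. The expected cost of a probe is therefore at most

$$n_J+C\sum_{l=1}^Jn_{l-1}2^l/K\le CKs^{-2\gamma}.$$

This holds at every state, whether or not the first phase ended near $x^*$. The budget bounds follow.

*Step 2: errors away from ties.* For $A\ge1$, call a wrong verdict in a probe *gross* if $|m(d)|\ge As^2/K$. A gross verdict at inspection $l$ requires a scaled error of absolute value at least

$$\max\{\tau/s^2,\ A/K,\ 2^l/K\}.$$

By the Gaussian tail bound and Lemma 2, a probe has a gross verdict with probability at most

$$\frac CK\sum_{l\ge0}2^{3l/4}\exp\big(-c\max\{A,2^l\}^2\,2^{-3l/2}\big).$$

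The sum tends to zero as $A\to\infty$, by dominated convergence. Fix $A$ so that, with probability at least $0.9$, no probe has a gross verdict.

*Step 3: the decision boundaries.* The margin in direction $e_i$ equals $\Delta g_i(x,\Delta)$, where

$$g_i(x,\Delta)=\int_0^1\partial_iF(x+t\Delta e_i)\,dt+\rho_0\Delta.$$

This function is defined for all real $\Delta$. Its derivative in $x_i$ lies in $[\mu,L]$, and its derivatives of orders $1,\dots,\beta-1$ are bounded.

Write $z_{-i}$ for $z$ without its $i$th coordinate. By the implicit function theorem, the equation $g_i(\bar x+sz,su)=0$ defines a graph $z_i=\Gamma_i(z_{-i},u)$. The derivatives of $\Gamma_i$ of order $l$ are $O(s^{l-1})$ for $1\le l\le\beta-1$. Also,

$$\Gamma_i(z^*_{-i},0)=z_i^*.$$

We can therefore choose a constant $R\ge\max\{1,\|z^*\|\}$ such that $|\Gamma_i|\le R-1$ on $Q=[-1,1]^{p-1}\times[1,3/2]$.

Let $T_i$ be the Taylor polynomial of $\Gamma_i$ at zero of degree $\beta-2$. Then $|\Gamma_i-T_i|\le C_2s^{\beta-2}$ on $Q'=[-R,R]^{p-1}\times[0,3/2]$.

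At a probe, $m_k(e_i)$ has the sign of $z_{k,i}-\Gamma_i(z_{k,-i},U_k)$. Its absolute value is at least $\mu s^2$ times the absolute value of this difference.

*Step 4: the estimate.* Put $\varepsilon=A/(\mu K)+C_2s^{\beta-2}$. For each $i$, find a polynomial $\hat T_i$ of degree at most $\beta-2$ such that every probe with $z_k\in[-R,R]^p$ satisfies

$$z_{k,i}\le\hat T_i(z_{k,-i},U_k)+\varepsilon\quad\text{if }b_k(e_i)=1,$$

$$z_{k,i}\ge\hat T_i(z_{k,-i},U_k)-\varepsilon\quad\text{if }b_k(e_i)=0.$$

These are linear inequalities in the coefficients. If they have no solution, return $\bar x$. In the absence of gross verdicts, $T_i$ is a solution.

Take a grid of $Q$ as in (11). Over each cell consider the two slabs

$$\frac{A}{\mu K}\le\pm\big(z_i-\Gamma_i(z_{-i},u)\big)\le\frac{A}{\mu K}+\frac{A'}K.$$

Each slab has volume at least $cA'/K$, and the number of slabs is a constant. Choose the constant $A'$ large, and then $K_0$ so large that the slabs lie in $[-R,R]^p\times[1,3/2]$. By Lemma 8, every slab contains a probe with probability at least $0.9$.

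Suppose that this happens and that no verdict is gross. Then $e_i$ passes in each lower slab and fails in each upper slab. Every cell thus has a point where $\hat T_i-T_i\ge-C\varepsilon$ and a point where $\hat T_i-T_i\le C\varepsilon$. By continuity, the minimum of $|\hat T_i-T_i|$ over each cell is at most $C\varepsilon$. Now (11) gives $|\hat T_i-\Gamma_i|\le C\varepsilon$ throughout $Q'$, including at $u=0$.

Let $\hat z$ minimize $\max_i|z_i-\hat T_i(z_{-i},0)|$ over $[-R,R]^p$, and return $\hat x=\bar x+s\hat z$. Comparison with $z^*$ shows that $|\hat z_i-\Gamma_i(\hat z_{-i},0)|\le C\varepsilon$ for all $i$. Since $g_i(x,0)=\partial_iF(x)$, we obtain $\|\nabla F(\hat x)\|\le Cs\varepsilon$, and hence $\|\hat x-x^*\|\le Cs\varepsilon$. The total probability of failure is at most $0.3$. □

*Proof of Theorem 1.* The lower bound is Proposition 5. For the upper bound we may assume that $n$ exceeds a large constant, since returning $0$ has accuracy $1$. Let $K_0$ be an integer that serves in both Propositions 9 and 10.

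If $M<K_0+1$, use Lemma 7 with the smallest dyadic $s$ that the budget allows, and return $\bar x$. The accuracy is $Cn^{-1/(2\gamma)}$, as required.

Otherwise put $K=\lfloor\min\{M-1,M_*^{1/j}\}\rfloor$, so that $K\ge K_0$. Use Proposition 9 if $j=1$ and Proposition 10 if $j=2$, again with the smallest dyadic $s$ that the budget allows. Then

$$s\asymp(K^j/n)^{1/(2\gamma)}\le n^{-1/(2\beta-2H)},\qquad s^{\beta-2}\le CM_*^{-1/2}\le CK^{-j/2}.$$

In particular, $s\le s_0$ for large $n$. The accuracy is

$$CsK^{-j/2}\asymp\big(nK^{j(1-H)}\big)^{-1/(4-2H)}.$$

Since $K^j\asymp\min\{M^j,M_*\}$, this has the order stated in (2). □

## 6 CONCLUSIONS

For GSS with quadratic sufficient decrease and expanding, randomly perturbed steps, we determined the best accuracy obtainable from the comparison record, for every simulation budget and every allowance $M\ge1$ of wrong decisions. The setting is that of smooth strongly convex objectives with Gaussian noise. A procedure that imitates its noiseless counterpart loses a power of the budget. A procedure that tolerates enough mistakes recovers the full benefit of smoothness, and sequential sampling reduces the required number of mistakes to its square root.

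The result has several limits. The constants depend on the dimension in a way that we have not tracked, and the procedures of Section 5 use the constants in A1 and A2. The first term of the lower bound does not apply to methods that retain function values. Its proof also uses both the random perturbation of the step and the expansion after a success. The corresponding tradeoffs for deterministic steps, for searches that never expand, and for non-Gaussian noise remain to be determined.
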